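# On the Outer Bound for the Parallel Relay-Eavesdropper Channel: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the outer bound of Awan, Zaidi and Vandendorpe on the rate-equivocation region of the discrete memoryless parallel relay-eavesdropper channel. The bound is false in its stated generality: it gives zero on a channel whose secrecy capacity is one bit. We give a short proof of its full conclusion under the hypothesis that, given the inputs, the relay's output is independent of each of the other two outputs. Neither half of this hypothesis can be dropped. For arbitrary discrete memoryless channels, the same proof yields all the stated inequalities with a weaker Markov condition. For the Gaussian model with independent noises, we prove their upper bound on the secrecy rate directly.

## I. Introduction

The relay channel [1] was brought into the study of secrecy against an external eavesdropper by Lai and El Gamal [2], who stated an outer bound on its rate-equivocation region. Awan, Zaidi and Vandendorpe extended the bound to $L$ parallel subchannels in [3, Theorem 1], and restated it in [4, Theorem 1]. The proof in [3] uses three auxiliary random variables per subchannel, four chains of inequalities, and two applications of the sum identity [5, Lemma 7].

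In this paper we simplify that converse. It cannot be proved exactly as stated, because a relay that observes another terminal's noise can violate it (Theorem 2). We prove the stated conclusion whenever the relay's output is conditionally independent of each of the other two outputs given the inputs. For all other channels we prove the same inequalities with a weaker Markov chain, in which the relay's output is placed beside the inputs (Theorem 1).

The simplification comes from noticing that one of the three auxiliary variables can be taken constant. Both inequalities involving the relay's output then become redundant. The two that remain take one line each, with no sum identity and no separate treatment of time and subchannel indices. We also supply two steps omitted in [3]: the verification of the Markov chain and the passage to the limit.

The two surviving auxiliary variables are those of Csiszár and Körner [5], adapted to parallel channels by Liang, Poor and Shamai [6]. Telescoping in place of the sum identity is a known device; see [7, Ch. 17] and [8]. Auxiliary variables that depend on a transmitter's observation appear, for example, in [9]. Our first counterexample combines a key obtained from feedback [10] with encryption by the channel [11]. We are not aware of an earlier report that the bounds of [2]–[4] fail.

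For the Gaussian model, [3, Theorem 3] derives an upper bound on the secrecy rate from the discrete outer bound. We show that it is valid for independent noises. Like [3], we use the noise-correlation argument of Khisti and Wornell [12] and Oggier and Hassibi [13]. We choose the correlation explicitly and need neither auxiliary variables nor a minimax argument. The inner bounds of [3] and its deaf-relay theorem are not considered here.

We write $Z_l$ for the eavesdropper's output, called $Y_{2l}$ in [3], and put $X_l=(X_{1l},X_{2l})$. A boldface letter collects a signal over all subchannels and times. Logarithms are binary, and $\mathcal C(x)=\frac12\log(1+x)$.

## II. The Parallel Relay-Eavesdropper Channel

On subchannel $l$, the source sends $X_{1l}$ and the relay sends $X_{2l}$. The destination, relay and eavesdropper receive $Y_l$, $Y_{1l}$ and $Z_l$. The alphabets are finite, and the channel is memoryless with law

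$$\prod_{l=1}^L p(y_l,y_{1l},z_l\mid x_l).\tag{1}$$

The message $W$ is uniform on $\lceil 2^{nR}\rceil$ values. A code of length $n$ has a stochastic source encoder $p(\mathbf x_1|w)$, relay functions $f_1,\dots,f_n$, and a decoder that estimates $W$ from $\mathbf Y$. The function $f_i$ computes the relay's $L$ inputs at time $i$ from everything the relay received before time $i$.

The pair $(R,R_e)$ is *achievable* if some sequence of codes has vanishing error probability and $\liminf_n H(W|\mathbf Z)/n\ge R_e$. Then $R_e\le R$, and Fano's inequality gives $\delta_n\to0$ with

$$H(W|\mathbf Z)-H(W|\mathbf Y)\ge n(R_e-\delta_n),\qquad I(W;\mathbf Y)\ge n(R-\delta_n).\tag{2}$$

We say that the channel has *independent relay noise* if, for every $l$,

$$p(y_l,y_{1l}|x_l)=p(y_l|x_l)\,p(y_{1l}|x_l),\tag{3a}$$

$$p(z_l,y_{1l}|x_l)=p(z_l|x_l)\,p(y_{1l}|x_l).\tag{3b}$$

This allows arbitrary marginal channels and arbitrary dependence between $Y_l$ and $Z_l$.

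## III. Discrete Memoryless Channel

This section states the corrected outer bound and then shows why a correction is needed.

### A. Outer bound

**Theorem 1.** *Let $(R,R_e)$ be achievable.*

*(i) For every channel (1), there are finite-valued random variables $U_l,V_{1l},V_{2l},X_l,Y_l,Y_{1l},Z_l$, $l=1,\dots,L$, with the outputs following the channel law given $X_l$, such that*

$$
\begin{aligned}
R&\le\min\Big\{\sum_l I(V_{1l}V_{2l};Y_l),\ \sum_l I(V_{1l};Y_lY_{1l}|V_{2l})\Big\},\\
R_e&\le R,\\
R_e&\le\min\Big\{\sum_l \big[I(V_{1l}V_{2l};Y_l|U_l)-I(V_{1l}V_{2l};Z_l|U_l)\big],\\
&\qquad\qquad \sum_l \big[I(V_{1l};Y_lY_{1l}|V_{2l}U_l)-I(V_{1l}V_{2l};Z_l|U_l)\big]\Big\},
\end{aligned}\tag{4}
$$

*and, for every $l$,*

$$U_l\to(V_{1l},V_{2l})\to(X_{1l},X_{2l},Y_{1l})\to(Y_l,Z_l).\tag{5}$$

*(ii) If the channel has independent relay noise, the variables can be chosen to satisfy the stronger condition*

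$$U_l\to(V_{1l},V_{2l})\to(X_{1l},X_{2l})\to(Y_l,Y_{1l},Z_l).\tag{6}$$

*Proof:* See Appendix I. ∎

The claim of [3, Theorem 1] is that (4) and (6) can be met on every channel.

### B. Achievable pairs outside the original bound

**Theorem 2.** *Theorem 1(ii) becomes false, already for $L=1$, if either (3a) or (3b) is removed from its hypothesis. In particular, [3, Theorem 1] is false as stated.*

*Proof:* Drop the index $l$ and put $V=(V_1,V_2)$. On each channel below, (6) forces $I(V;Y|U)=I(V;Z|U)$, so (4) would give $R_e\le0$. In each case we achieve $R_e>0$.

**a) Only (3a) fails.** The inputs are bits. At each use the channel draws a fresh fair bit $K$ and outputs

$$Z=X_1\oplus X_2,\qquad Y=Y_1=(Z,K).\tag{7}$$

Since $Z$ is a function of the inputs, (3b) holds. Under (6), $K$ is independent of $(U,V,Z)$, so $I(V;Y|U)=I(V;Z|U)$.

Represent the message by bits $W_2,\dots,W_n$. Both transmitters send $0$ at time $1$. At time $i\ge2$ the source sends $W_i$ and the relay sends $K_{i-1}$. The destination recovers $W_i=Z_i\oplus K_{i-1}$. The eavesdropper sees the message through a one-time pad, so $I(W;\mathbf Z)=0$. Hence $(R,R)$ is achievable for every $R<1$.

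**b) Only (3b) fails.** Let $X_1\in\{0,1\}$ and $X_2\in\{0,1,\mathsf e\}$. Let $A$ and $B$ be copies of $X_1$, each independently replaced by the erasure symbol $\mathsf e$ with probability $1/2$. The outputs are

$$Y=(A,X_2),\qquad Z=(B,X_2),\qquad Y_1=B.$$

Condition (3a) holds. The channels from $X$ to $Y$ and to $Z$ are identical, so (6) gives $I(V;Y|U)=I(V;Z|U)$.

Let the relay send $\mathsf e$ at time $1$ and $B_{i-1}$ at time $i\ge2$. The destination learns $(A_i,B_i)$ for all $i<n$. This is an erasure channel of capacity $3/4$, so the channel coding theorem gives reliable codes of rate $2/3$. The sequence $\mathbf Z$ is a function of $\mathbf B$, which is the output of an erasure channel of capacity $1/2$. Thus $I(W;\mathbf Z)\le n/2$, and $(2/3,1/6)$ is achievable. ∎

*Remark 1:* The faulty step in [2] and [3] is the assertion of (6). Their variable $V_1$ at time $i$ contains $W$ and the eavesdropper's future outputs. In example a) it therefore determines $K_i=W_{i+1}\oplus Z_{i+1}$ for $i<n$, although $K_i$ is independent of the inputs at time $i$. Both examples also contradict [2, Theorem 1] and [4, Theorem 1].

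*Remark 2:* On channel (7), Theorem 1(i) gives $R_e\le I(V;K|U,Z)\le1$. The secrecy capacity is therefore exactly one bit, and the corrected bound attains it. This channel is degraded in the sense of [3, Remark 1], so the capacity formula there, which evaluates to zero, fails as well.

## IV. Gaussian Channel

In the Gaussian model of [3], the relay receives $X_{1l}$ in additive Gaussian noise. After scaling, the other two outputs at time $i$ are

$$Y_{l,i}=a_l^TX_{l,i}+N_{l,i},\qquad Z_{l,i}=b_l^TX_{l,i}+N'_{l,i}.\tag{8}$$

Here $N_{l,i}$ and $N'_{l,i}$ are standard Gaussian. In the notation of [3], $a_l=(1,\sqrt{\rho_{1l}})^T/\sigma_l$ and $b_l=(1,\sqrt{\rho_{2l}})^T/\sigma_{2l}$. We take all noise variables, including the relay's, to be mutually independent.

Call positive semidefinite $2\times2$ matrices $Q_1,\dots,Q_L$ *feasible* if $\sum_l(Q_l)_{11}\le P_1$ and $\sum_l(Q_l)_{22}\le P_2$. The power constraints require the matrices $\frac1n\sum_i\mathbb E[X_{l,i}X_{l,i}^T]$ to be feasible.

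**Theorem 3** (the bound of [3, Theorem 3]). *For the model (8) with mutually independent noises, every achievable pair satisfies*

$$R_e\le\max_{\{Q_l\}\ \mathrm{feasible}}\ \sum_{l=1}^L\big[\mathcal C(a_l^TQ_la_l)-\mathcal C(b_l^TQ_lb_l)\big].\tag{9}$$

*Proof:* Fix a code satisfying (2), and put

$$Q_l=\frac1n\sum_i\mathbb E[X_{l,i}X_{l,i}^T],\qquad \lambda_l=\max_{0\preceq Q'\preceq Q_l}\frac{1+a_l^TQ'a_l}{1+b_l^TQ'b_l}\ge1.$$

The maximizers are feasible, so $\frac12\sum_l\log\lambda_l$ is at most the right side of (9). Fix numbers $\mu_l>\lambda_l$.

We first choose a noise correlation for each subchannel, dropping the index $l$. Write $\langle u,v\rangle=u^TQv$ and $\|v\|^2=\langle v,v\rangle$. Every $v\in\mathbb R^2$ satisfies

$$\langle a,v\rangle^2\le(\mu-1)\|v\|^2+\mu\langle b,v\rangle^2.\tag{10}$$

If $\|v\|=0$, the left side vanishes. Otherwise take $Q'=Qvv^TQ/\|v\|^2$ in the definition of $\lambda$; the Cauchy–Schwarz inequality gives $Q'\preceq Q$.

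Set

$$\phi=\frac{\langle a,b\rangle}{\mu-1+\mu\|b\|^2},\qquad\theta=\mu\phi,\qquad v=\frac{a-\theta b}{\mu-1}.$$

Then $\langle b,v\rangle=\phi$ and $F:=\langle a,v\rangle=(\mu-1)\|v\|^2+\mu\phi^2$. Inequality (10) reads $F^2\le F$, so $F\le1$. Consequently $\phi^2\le1/\mu<1$, and

$$\|a-\theta b\|^2+1-2\theta\phi+\theta^2=(\mu-1)F+1-\mu\phi^2\le\mu(1-\phi^2).\tag{11}$$

The inputs depend only on the message, the encoder's randomness and the relay's noise. Hence $(W,\mathbf X)$ is independent of $(\mathbf N,\mathbf N')$. We may therefore make the pairs $(N_{l,i},N'_{l,i})$ independent Gaussian vectors with correlation $\phi_l$, without changing $Q_l$ or the laws of $(W,\mathbf Y)$ and $(W,\mathbf Z)$. The left side of (11) is then the time average of $\mathbb E(Y_{l,i}-\theta_lZ_{l,i})^2$. By (2),

$$
\begin{aligned}
n(R_e-\delta_n)&\le I(W;\mathbf Y|\mathbf Z)\le h(\mathbf Y|\mathbf Z)-h(\mathbf N|\mathbf N')\\
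&\le\sum_{l,i}\Big[h(Y_{l,i}-\theta_lZ_{l,i})-\tfrac12\log\big(2\pi e(1-\phi_l^2)\big)\Big]\le\frac n2\sum_l\log\mu_l .
\end{aligned}
$$

The last step uses the Gaussian maximum-entropy bound, concavity of the logarithm, and (11). Let $\mu_l\downarrow\lambda_l$, bound the result by the right side of (9), and let $n\to\infty$. ∎

## Appendix I: Proof of Theorem 1

Take $V_{2l}$ constant and write $V_l=V_{1l}$. In each minimum in (4), the second entry is then the first with the extra observation $Y_{1l}$ beside $Y_l$, so it is at least as large. Since $R_e\le R$, it suffices to obtain

$$R_e\le\sum_l\big[I(V_l;Y_l|U_l)-I(V_l;Z_l|U_l)\big],\qquad R\le\sum_lI(V_l;Y_l).\tag{12}$$

Fix a code satisfying (2). Number its $m=nL$ subchannel uses $k=1,\dots,m$ in any order. Write $X(k),Y(k),Y_1(k),Z(k)$ for the signals in use $k$, and set

$$U(k)=\big(Y(1),\dots,Y(k-1),\,Z(k+1),\dots,Z(m)\big),\qquad V(k)=(W,U(k)).$$

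**a) Equivocation.** The lists $(U(k),Y(k))$ and $(U(k+1),Z(k+1))$ contain the same variables. Hence the following sum telescopes:

$$
\begin{aligned}
&\sum_k\big[I(V(k);Y(k)|U(k))-I(V(k);Z(k)|U(k))\big]\\
&\quad=\sum_k\big[H(W|U(k),Z(k))-H(W|U(k),Y(k))\big]=H(W|\mathbf Z)-H(W|\mathbf Y).
\end{aligned}\tag{13}
$$

**b) Rate.** Since $V(k)$ contains $W,Y(1),\dots,Y(k-1)$, the chain rule gives

$$\sum_kI(V(k);Y(k))\ge\sum_kI\big(W;Y(k)\,\big|\,Y(1),\dots,Y(k-1)\big)=I(W;\mathbf Y).\tag{14}$$

**c) Markov chain.** Put $S=(X,Y_1)$, and factor the law of each subchannel as $p(y_1|x)\,p(y,z|s)$. Neither encoder reads $\mathbf Y$ or $\mathbf Z$, so the joint law of the transmission is

$$p(w,\mathbf s)\prod_kp\big(y(k),z(k)\,\big|\,s(k)\big),$$

where $p(w,\mathbf s)$ collects the message law, both encoders, and the factors $p(y_1(k)|x(k))$. The pair $(y(k),z(k))$ occurs in only one factor, and $V(k)$ does not contain it. Hence $U(k)\to V(k)\to S(k)\to(Y(k),Z(k))$.

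Let $T_l$ be uniform on the $n$ uses of subchannel $l$, independently of the transmission. Put $U_l=(T_l,U(T_l))$ and $V_l=(T_l,V(T_l))$, and let $X_l,Y_l,Y_{1l},Z_l$ be the signals in use $T_l$. These $n$ uses share one channel law, so the new variables follow that law and satisfy (5).

Divide (13) and (14) by $n$, and use (2) together with $I(V_l;Y_l)\ge I(V_l;Y_l|T_l)$. This gives (12) for the pair $(R-\delta_n,R_e-\delta_n)$. The possible pairs of right sides in (12) form a compact set (Appendix II), so letting $n\to\infty$ along a subsequence proves (i).

**d) Independent relay noise.** Under (3), $p(y_l|s_l)=p(y_l|x_l)$ and $p(z_l|s_l)=p(z_l|x_l)$ for every $s_l$ of positive probability. Keep $(U_l,V_l,X_l)$ from part (i), and draw new outputs by passing $X_l$ through the subchannel. Now (6) holds. By (5) and the two equalities above, the laws of $(U_l,V_l,Y_l)$ and $(U_l,V_l,Z_l)$ are unchanged. So (12) still holds, which proves (ii). ∎

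## Appendix II: Compactness

This is the usual cardinality argument, as in [5]. It uses Carathéodory's theorem: a convex combination of points in $\mathbb R^d$ is a convex combination of at most $d+1$ of them.

Fix a subchannel, and let $M$ be the alphabet size of $S=(X,Y_1)$. Consider all finite laws $p(u,v)p(s|v)p(y,z|s)$ whose $S$-marginal has the form $p(x)p(y_1|x)$, where $p(y_1|x)$ and $p(y,z|s)$ are given by the channel. We show that the resulting pairs

$$\big(I(V;Y),\ I(V;Y|U)-I(V;Z|U)\big)\tag{15}$$

form a compact set.

Replacing $V$ by $(U,V)$ does not change (15), so assume that $U$ is a function of $V$. Keep $p(s|v)$ fixed and make two reductions.

1. For each $u$, consider $H(Y|V,U=u)$, $H(Z|V,U=u)$ and $M-1$ of the probabilities $p(s|u)$. These are $M+1$ averages under $p(v|u)$, so we can preserve them using at most $M+2$ values of $v$.
2. Consider $H(Y|V)$, the second entry of (15) and $M-1$ of the probabilities $p(s)$. These are $M+1$ averages under $p(u)$, so we can preserve them using at most $M+2$ values of $u$.

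Both reductions preserve $p(s)$ and (15). Thus alphabets of sizes $M+2$ for $U$ and $(M+2)^2$ for $V$ suffice. On these alphabets the allowed laws form a compact set, on which (15) is continuous. The pairs (15) therefore form a compact set, and so do their sums over the $L$ subchannels. ∎
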